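# The Width–Time Trade-off for Noisy Gradient Descent on Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a two-layer network must be for noisy gradient descent with weight decay to reach a global minimum in polynomial time. We allow all 2-homogeneous neurons, including ReLU with both layers trained, and arbitrary data with bounded second moments. Let $D$ be the number of parameters per neuron, $\lambda$ the weight decay and $\varepsilon$ the accuracy. At every width $N$ above a fixed polynomial, the Langevin dynamics is $\varepsilon$-optimal after time $\mathrm{poly}(D,1/\lambda,1/\varepsilon)\,(1+N_\star/N)$, where $N_\star=\exp(O(D\log^2\frac1{\lambda\varepsilon}))$. For neurons with a Lipschitz derivative, polynomially many steps of the discrete algorithm suffice at width $N_\star$. Conversely, there is a ReLU problem on which the product of width and time must be $e^{\Omega(D)}$. At fixed accuracy and weight decay, the worst-case width required for polynomial training time is therefore $e^{\Theta(D)}$. The proof uses neither a log-Sobolev inequality nor a mean-field limit.

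## 1. Introduction, Purpose and Scope

Global convergence rates for two-layer networks that learn features usually require infinite width, bounded neurons or a modified training rule. The standard network has none of these. Its width is finite, and each neuron $a\,\sigma(w\cdot x)$ is non-smooth and grows quadratically in its parameters. We ask whether ordinary noisy gradient descent trains such a network in polynomial time, and at what width.

For a convex risk $R$ and a 2-homogeneous neuron $\phi$, the objective is
$$
J(\Theta)=R\Big(\frac1N\sum_{i=1}^N\phi(\theta^i)\Big)+\frac{\lambda}{2N}\sum_{i=1}^N|\theta^i|^2,\qquad \theta^i\in\mathbb R^D. \tag{1}
$$
We compare with $J_\star$, the infimum of (1) over all widths and all parameters. The algorithm takes gradient steps and adds Gaussian noise at the constant temperature $\tau=\varepsilon/D$.

Two lines of work come closest to the question. Wei et al. (2019) obtain polynomial time for smooth neurons at infinite width, with neurons continually resampled. They note that the known analysis of Gaussian noise gives no such rate, and that ReLU is outside their assumptions. The theory of mean-field Langevin dynamics does treat Gaussian noise, but its general time bounds are exponential in $1/\tau$. It also relies on a uniform log-Sobolev inequality, which fails for 2-homogeneous neurons at small weight decay (Wang et al., 2024).

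Our main result applies at finite width and leaves the dynamics unchanged.

**Theorem 1 (informal).** *For every $N\ge\mathrm{poly}$, the Langevin dynamics is $\varepsilon$-optimal in expectation after time*
$$
\underbrace{\mathrm{poly}}_{\text{growing useful neurons}}\;+\;\underbrace{\mathrm{poly}\cdot N_\star/N}_{\text{finding them}},\qquad N_\star=\exp\Big(O\Big(D\log^2\frac1{\lambda\varepsilon}\Big)\Big).
$$

Here poly is a polynomial in $D$, $1/\lambda$ and $1/\varepsilon$, of absolute degree and independent of the sample size. The bound improves linearly with the width up to $N_\star$, after which it is polynomial. Theorem 2 gives a polynomial number of discrete steps when the neuron has a Lipschitz derivative. The exponential term is unavoidable.

**Theorem 3 (informal).** *On a ReLU problem with Gaussian inputs and constant $\lambda$, reaching a constant accuracy by time $T$ requires $N(1+T)\ge e^{\Omega(D)}$.*

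| Work | Neurons | Noise | Width | Time |
|---|---|---|---|---|
| Mei et al. (2018) | bounded | Gaussian | finite | no explicit rate |
| Chizat and Bach (2018) | homogeneous | none | infinite | no rate |
| Wei et al. (2019) | smooth, 2-homogeneous | resampling | infinite | polynomial |
| Nitanda et al. (2022), Chizat (2022a) | bounded | Gaussian | infinite | $e^{O(1/\tau)}$ |
| Wang et al. (2024) | output layer solved exactly | Gaussian | infinite | $e^{\tilde O(D/(\lambda\varepsilon))}$ |
| **This work** | 2-homogeneous, including ReLU | Gaussian | any $N\ge\mathrm{poly}$ | $\mathrm{poly}\cdot(1+N_\star/N)$ |

*Table 1: Guarantees for general data. Wang et al. (2024) normalise the penalty differently.*

The results have three limitations. The two bounds match in the exponent, up to a constant, only for fixed $\lambda$ and $\varepsilon$, and we do not know whether the logarithm in $N_\star$ must be squared. Exact ReLU is covered in continuous time, while a polynomial stepsize requires the slight smoothing of Section 8.2. Finally, polynomial time refers to sequential steps, and Theorem 3 shows that the total work is exponential in the worst case.

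## 2. Literature Review

### 2.1. Infinite Width

Chizat and Bach (2018) showed, for homogeneous neurons and suitable initialisations, that a limit of the infinite-width gradient flow is a global minimiser. Their argument is that mass placed in a descent direction grows without bound. Wei et al. (2019) made this quantitative. Their resampling term keeps some mass in every direction, and that mass grows exponentially until the residual moves. Chizat (2022b) obtained global guarantees for particle methods in which directions move much more slowly than norms.

We use the same growth mechanism. In our setting nothing supplies mass to the descent direction, so one of finitely many interacting neurons has to diffuse there.

### 2.2. Mean-Field Langevin Dynamics

Mei et al. (2018) proved qualitative convergence under Gaussian noise. Nitanda et al. (2022) and Chizat (2022a) derived rates from a uniform log-Sobolev inequality. Finite-width versions are due to Chen et al. (2022), Suzuki et al. (2023) and Chewi et al. (2024).

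Takakura and Suzuki (2024) and Wang et al. (2024) handle an unbounded output layer by optimising it on a faster timescale. Polynomial rates are known locally for a single-neuron target (Wang et al., 2024), and under curvature conditions on the weight space (Mousavi-Hosseini et al., 2024). Recent work in other directions includes Glasgow and Bruna (2026) on propagation of chaos and Tsipory et al. (2026) on thermodynamic arguments for deep networks. To our knowledge, no earlier published result gives a polynomial training time for (1) at finite width on general data.

### 2.3. Techniques

Our growth estimate is a noisy analogue of the monotonicity of the normalised margin (Lyu and Li, 2020). It rests on an identity of the kind introduced by Jarzynski (1997). We control the residual with the forward–backward martingale decomposition of Lyons and Zheng (1988).

Comparing a scheme, window by window, with a restarted diffusion is a known device. See Chau et al. (2021) and, for discontinuous drifts, Lytras et al. (2026). The lower bound uses an entropic barrier of the type studied by Ben Arous et al. (2020).

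## 3. Notation

The Euclidean norm is $|\cdot|$. The norm of a separable Hilbert space $\mathcal H$, and operator norms, are written $\|\cdot\|$. Relative entropy is $\mathrm{KL}(\cdot\,|\,\cdot)$, and $\sigma(z)=\max(z,0)$. The letters $C,c$ denote positive absolute constants that may change between lines.

For a stepsize $h>0$ we put $\underline t=h\lfloor t/h\rfloor$ and call the multiples of $h$ grid times. For $h=0$ we put $\underline t=t$, and every time is a grid time.

## 4. The Algorithm

Fix $\lambda,\varepsilon\in(0,1/2]$ and set $\tau=\varepsilon/D$. For $\phi:\mathbb R^D\to\mathcal H$ and $\Theta=(\theta^1,\dots,\theta^N)$, define
$$
f(\Theta)=\frac1N\sum_i\phi(\theta^i),\qquad m(\Theta)=\frac1N\sum_i|\theta^i|^2,\qquad r(\Theta)=\nabla R(f(\Theta)).
$$
A residual $r\in\mathcal H$ defines the potential
$$
V_r(\theta)=\langle r,\phi(\theta)\rangle+\tfrac\lambda2|\theta|^2 ,
$$
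and $N\nabla_{\theta^i}J(\Theta)=\nabla V_{r(\Theta)}(\theta^i)$ almost everywhere. The neurons start independently from $\mathcal N(0,(\tau/\lambda)I)$ and follow
$$
d\theta^i_t=-\nabla V_{r(\Theta_{\underline t})}(\theta^i_{\underline t})\,dt+\sqrt{2\tau}\,dB^i_t, \tag{2}
$$
with independent Brownian motions $B^i$. For $h=0$ this is the Langevin diffusion. For $h>0$ its values at grid times are the iterates of noisy gradient descent,
$$
\Theta\leftarrow\Theta-hN\nabla J(\Theta)+\sqrt{2\tau h}\,\xi,\qquad \xi\sim\mathcal N(0,I).
$$
Given a grid time $T$, the output is $\bar\Theta=\Theta_{\underline t}$ with $t$ uniform on $[0,T]$. We abbreviate $f_t=f(\Theta_t)$, and likewise $m_t$ and $r_t$.

## 5. Assumptions & Consequences

**Assumption A1.** The map $\phi$ is locally Lipschitz, and $\phi(s\theta)=s^2\phi(\theta)$ for $s\ge0$. Its almost-everywhere derivative has a Borel, positively 1-homogeneous version $\phi'$ with $\|\phi'(\theta)\|\le|\theta|$ and $\phi'(\theta)\theta=2\phi(\theta)$.

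**Assumption A2.** The risk $R:\mathcal H\to[0,\infty)$ is convex, $R(0)\le1$, $\|\nabla R\|\le1$, and $\nabla R$ is 1-Lipschitz.

**Assumption A3** (used only in discrete time)**.** The derivative $\phi'$ is $\kappa$-Lipschitz for some $\kappa\ge1$.

**Remark 1.** Under A1, $\|\phi(\theta)\|\le|\theta|^2/2$. For $\|r\|\le1$ it follows that
$$
|\nabla V_r(\theta)|\le2|\theta|,\qquad \theta\cdot\nabla V_r(\theta)=2V_r(\theta),\qquad |V_r(\theta)|\le|\theta|^2. \tag{3}
$$
Under A2, convexity gives $\langle r(\Theta),f(\Theta)\rangle\ge R(f(\Theta))-R(0)\ge-1$.

Two quantities control suboptimality:
$$
v(\Theta)=\frac1N\sum_iV_{r(\Theta)}(\theta^i),\qquad \gamma(\Theta)=\max\Big\{0,\,-\min_{|\omega|=1}V_{r(\Theta)}(\omega)\Big\}\le1 .
$$

**Lemma 1.** *Under A1–A2, $J(\Theta)-J_\star\le v(\Theta)+2\gamma(\Theta)/\lambda$.*

*Proof.* It suffices to compare with networks $\Theta'$, of any width, such that $J(\Theta')\le R(0)$. These satisfy $m(\Theta')\le2/\lambda$. With $r=r(\Theta)$, convexity gives
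$$
J(\Theta')\ge J(\Theta)-v(\Theta)+\langle r,f(\Theta')\rangle+\tfrac\lambda2m(\Theta')\ge J(\Theta)-v(\Theta)-\gamma(\Theta)\,m(\Theta').\qquad\square
$$

## 6. Main Results

Let $C_\star$ be a sufficiently large absolute constant, and put
$$
L=\frac{D}{\lambda\varepsilon},\qquad N_\star=\exp\Big(C_\star D\log^2\frac1{\lambda\varepsilon}\Big).
$$

**Theorem 1.** *Let A1–A2 hold and $h=0$. If*
$$
N\ge L^{C_\star}\qquad\text{and}\qquad T\ge L^{C_\star}\Big(1+\frac{N_\star}{N}\Big), \tag{4}
$$
*then $\mathbb E J(\bar\Theta)\le J_\star+\varepsilon$.*

**Theorem 2.** *Let A1–A3 and (4) hold. The same conclusion holds for every stepsize*
$$
0<h\le\Big[\kappa L\Big(1+\frac{N_\star}N\Big)\log N\Big]^{-C_\star}. \tag{5}
$$
*In particular, $(\kappa L)^C$ steps suffice at width $N=\lceil N_\star\rceil$.*

Both theorems are proved in Appendix F.7.

**Theorem 3.** *There are absolute constants $\lambda,\varepsilon_0>0$ with the following property. For every input dimension $d$ there is a ReLU problem, with $D=d+1$ and satisfying A1–A2, such that for all $N$, $T$, $\varepsilon\le\varepsilon_0$ and $h\in[0,1]$,*
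$$
\mathbb P\Big(\inf_{t\le T}J(\Theta_{\underline t})\le J_\star+10^{-3}\Big)\le CN(1+T)e^{-cd}.
$$

The proof is in Appendix F.8.

**Corollary 1.** *Take the $\lambda$ of Theorem 3, $\varepsilon=\min\{\varepsilon_0,10^{-4}\}$, $h=0$ and $N\ge L^{C_\star}$. Over ReLU problems satisfying A1–A2 in dimension $d\ge2$, the worst-case time needed for $\mathbb EJ(\bar\Theta)\le J_\star+\varepsilon$ lies between*
$$
\frac{c\,e^{cd}}{N}-1\qquad\text{and}\qquad d^{C}\Big(1+\frac{e^{Cd}}N\Big).
$$

*Proof.* The upper bound is Theorem 1. The lower bound follows from Theorem 3 and Markov's inequality. $\square$

## 7. Proof Strategy

1. Homogeneity bounds the time average of $\mathbb E v$ by about $\tau D/2=\varepsilon/2$. By Lemma 1, it remains to show that $\gamma$ is usually small.
2. We cut time into windows of polynomial length and freeze the residual at the start of each. Suppose $\gamma$ is not small. Then a typical neuron reaches a deep negative level of the frozen potential with probability at least $p\ge1/N_\star$ (Lemma 6). The route passes near the origin, and its outward leg is the time reversal of an inward one.
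3. From that level, the neuron grows exponentially with probability at least one half, even under small adapted perturbations of its drift (Lemma 7). This uses no second derivative of the potential.
4. While the residual barely moves, the rare events of Step 2 are pairwise independent up to constant factors. So with probability of order $\min\{1,Np\}$, either the residual moves or $m$ becomes very large (Lemma 8).
5. Large values of $m$ are exponentially unlikely. Moving the residual costs free energy, and the total supply per neuron is polynomial (Lemma 9). This bounds the number of windows in which $\gamma$ is not small.

## 8. Examples

### 8.1. ReLU Networks

Let $\mathcal H=L^2(\mathcal D)$, where $\mathcal D$ is any empirical or population law of $(x,y)$ with $\mathbb E xx^\top\preceq I$. For $\theta=(a,w)$, put $\phi(\theta)=a\,\sigma(w\cdot x)$. Then
$$
\phi'(\theta)(\alpha,u)=\alpha\,\sigma(w\cdot x)+a\mathbf 1_{\{w\cdot x>0\}}\,u\cdot x .
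$$
Its norm is at most $|\alpha||w|+|a||u|\le|\theta||(\alpha,u)|$, so A1 holds. The logistic risk satisfies A2.

For least squares with $\|y\|\le1$, take
$$
R(f)=\begin{cases}\frac12\|f-y\|^2,&\|f-y\|\le1,\\ \|f-y\|-\frac12,&\text{otherwise.}\end{cases} \tag{6}
$$
This clips the residual to the unit ball and satisfies A2. It equals the squared loss whenever $R\le1/2$, so $J_\star$ is unchanged.

### 8.2. Neurons Admitting a Polynomial Stepsize

For $|x|\le1$, the squared-ReLU neuron $\phi(w,w')=\frac12(\sigma(w\cdot x)^2-\sigma(w'\cdot x)^2)$ satisfies A1 and A3 with $\kappa=1$.

For ReLU with $|x|\le1/2$, put $\varrho=\lambda\varepsilon$ and train with
$$
\phi_\varrho(a,w)=\tfrac a2\Big(w\cdot x+\sqrt{(w\cdot x)^2+\varrho^2a^2}\Big).
$$
Direct differentiation gives A1, and A3 with $\kappa=C/\varrho$. Since $\|\phi_\varrho-\phi\|\le\varrho a^2/2$, each of the two objectives is at most $1+\varepsilon$ times the other. At width $\lceil N_\star\rceil$, Theorem 2 therefore yields, in $L^C$ steps, weights that are $4\varepsilon$-optimal in expectation for the exact ReLU objective.

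## A. Well Posedness

Let $U$ be locally Lipschitz with a gradient of linear growth. Then $dX=-\nabla U(X)dt+\sqrt2\,dB$ has a unique, non-exploding strong solution, by Veretennikov (1981) and localisation.

Its semigroup is symmetric for the possibly infinite measure $e^{-U}dx$, and hence preserves it. This is classical for smooth $U$. It passes to the limit under mollification, because the path laws converge in total variation by Girsanov's theorem.

In particular, the diffusion (2) is reversible for $\Pi\propto e^{-NJ/\tau}$. Let $\mathbb Q$ be its stationary law on $[0,W]$, and let $\mathsf r$ denote time reversal of paths. Put
$$
\mathcal M_t=\frac{\sqrt{2\tau}}N\sum_i\int_0^t\phi'(\theta^i_s)\,dB^i_s ,
$$
viewed as a functional of the path. The decomposition of Lyons and Zheng (1988) states that, $\mathbb Q$-almost surely,
$$
f_t-f_0=\tfrac12\mathcal M_t-\tfrac12(\mathcal M_W-\mathcal M_{W-t})\circ\mathsf r,\qquad 0\le t\le W. \tag{7}
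$$
For a smooth function in place of $f$, this is Itô's formula applied in both time directions. It extends to each coordinate of $f$ by approximation in $H^1(\Pi)$.

## B. Technical Prerequisites

Let $dX=b_tdt+\sqrt2\,dB$ under $P$, on a bounded time interval. Suppose $b$ and $e$ are progressive and bounded by a constant times $1+\sup_{s\le t}|X_s|$. Then
$$
\mathcal E(e)=\exp\Big(\tfrac1{\sqrt2}\int e\cdot dB-\tfrac14\int|e|^2dt\Big)
$$
has mean one, by Novikov's criterion on short intervals. Under $Q=\mathcal E(e)P$, the drift of $X$ is $b+e$.

**Lemma 2.** *Write $I=\int|e|^2dt$. For events $E$ and random variables $\Phi\ge0$:*

1. *$\mathrm{KL}(Q|P)=\frac14\mathbb E_QI$. If $Q(E)\ge\frac12$, then $P(E)\ge\exp(-2\,\mathrm{KL}(Q|P)-2)$.*
2. *If $q>1$ and $qI\le1$ almost surely, then $Q(E)\le e^{1/4}P(E)^{1-1/q}$. The same holds with $P$ and $Q$ exchanged.*
3. *$(\mathbb E_Q\Phi)^2\le\mathbb E_P[\Phi^2]\,(\mathbb E_Pe^{3I})^{1/2}$.*
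4. *$\mathbb E_P[\Phi^{1/2}e^{-I/4}]\le(\mathbb E_Q\Phi)^{1/2}$.*

*Proof.* Part 1 follows from Girsanov's formula and $Q(E)\log\frac1{P(E)}\le\mathrm{KL}(Q|P)+\log2$. Parts 2–4 follow from Hölder's inequality and, respectively, the identities
$$
\mathcal E(e)^q=\mathcal E(qe)\,e^{q(q-1)I/4},\qquad \mathcal E(e)^2=\mathcal E(4e)^{1/2}e^{3I/2},\qquad \mathcal E(e)\mathcal E(-e)=e^{-I/2}.\qquad\square
$$

From now on, $V$ denotes a locally Lipschitz, 2-homogeneous function satisfying (3). We write $\mathbb P_x$ and $P_t$ for the law and semigroup of
$$
dX=-\nabla V(X)\,dt+\sqrt2\,dB, \tag{8}
$$
and $G_t=e^{t\Delta}$ for the heat semigroup.

**Lemma 3.** *There is an absolute $t_0\in(0,1]$ such that, for $t\le t_0$ and $g\ge0$,*
$$
(P_tg(x))^2\le e^{C(D+t|x|^2)}G_t(g^2)(x),\qquad (G_tg(x))^2\le e^{C(D+t|x|^2)}P_t(g^2)(x).
$$

*Proof.* Apply Lemma 2(3) with $e=\pm\nabla V(X)$. Under either law, Grönwall's inequality gives $3I\le Ct(|x|^2+\sup_{s\le t}|B_s|^2)$. For small $t$, each coordinate of $B$ contributes a bounded factor to $\mathbb Ee^{3I}$. $\square$

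## C. Moments & One-Step Error Estimates

**Lemma 4.** *Let A1–A2 hold and $0\le h\le\lambda/8$. There is $M=C/\lambda$ such that, for every grid time $s$ and every $z\ge1$,*
$$
\mathbb P\Big(\sup_{t\in[s,s+2]}m_t>Mz\Big)\le2e^{-Nz}.
$$
*In particular, $\sup_t\mathbb E m_t^4\le CM^4$.*

**Lemma 5.** *Let A1–A3 hold and $0<h\le\lambda/8$. For $\|r\|,\|r'\|\le1$,*
$$
|\nabla V_r(\theta^i_t)-\nabla V_{r'}(\theta^i_{\underline t})|\le(\|r-r'\|+8\kappa h)|\theta^i_t|+6\kappa\sqrt\tau\,|B^i_t-B^i_{\underline t}|. \tag{9}
$$
*Moreover, consider an interval of length $W$ that begins at a grid time. The relative entropy of the path of (2) with respect to the diffusion, started from the same law, is at most $C\kappa^2M^3NWh/\tau$.*

These are proved in Appendices F.1 and F.2.

## D. One Neuron in a Frozen Potential

Set
$$
K=\frac{C_0}{\lambda\varepsilon},\qquad \nu=K^{-2},\qquad \Lambda=AD\log K,\qquad p=\exp(-C_1D\log^2K).
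$$
The absolute constants are chosen in the following order. First $A\ge32$ is fixed in the proof of Lemma 7. Then $C_1\ge1$ is fixed in the proof of Lemma 6. Then $C_0$ is taken large, and $C_\star$ is chosen last. In particular, $1/p\le N_\star$.

A path *seeds* if it reaches $\{V\le-\Lambda\}$ by time $2K$ and before leaving $\{|x|^2<K^2D\}$.

**Lemma 6.** *Suppose $\min_{|\omega|=1}V(\omega)\le-1/K$ and $|x|^2\le KD$. Then the solution of (8) started at $x$ seeds with probability at least $p$.*

**Lemma 7.** *Let $S\ge1/\nu$. Let $dX=(-\nabla V(X)+e_t)dt+\sqrt2\,dB$, where $e$ is progressive for a filtration in which $B$ is Brownian, and $|e_t|\le S^{-2}(1+|X_t|)$. Suppose the starting point satisfies $V(x)\le-\Lambda$ and $|x|^2\le K^2D$. Then, with probability at least $1/2$,*
$$
\int_0^{S+1}|X_t|^2dt\ge e^{4\nu S}.
$$

These are proved in Appendices F.3 and F.4.

## E. Window Estimates

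In this appendix the hypotheses of Theorem 1 or Theorem 2 are in force. Put $S=K^2\log(1/p)$ and $\eta=S^{-2}$, and fix a grid time $W\in[2S,2S+1]$. The quantities $M$, $K$, $W$, $1/\eta$ and $1/\tau$ are all at most $L^C$.

Window $j$ is the interval $[jW,(j+1)W]$. The *alarm* $\mathcal A_j$ is the event that, at some time $t$ in this window, one of the following occurs:

- (a) $m_t>M$;
- (b) $\|f_t-f_{jW}\|>\eta/2$;
- (c) $h>0$ and $|B^i_t-B^i_{\underline t}|>\eta/(6\kappa)$ for some $i$.

**Lemma 8.** *For every $j$, $\ \mathbb P(\mathcal A_j)\ge c\min\{1,Np\}\;\mathbb P\big(\gamma(\Theta_{jW})\ge1/K\big)$.*

**Lemma 9.** *For every $n\ge1$,*
$$
\frac1n\sum_{j<n}\mathbb P(\mathcal A_j)\le L^C\Big(\frac1n+\kappa^2h\Big)+p^2 .
$$
*Here $C$ does not depend on $C_\star$, and the term $\kappa^2h$ is absent when $h=0$.*

These are proved in Appendices F.5 and F.6.

## F. Postponed Proofs

### F.1. Proof of Lemma 4

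Put $a=\lambda N/8$. We first show that $\mathbb Ee^{am_s}\le e^{CN}$ at all grid times. Initially, $\mathbb Ee^{am_0}=(1-\tau/4)^{-ND/2}\le e^N$.

Let $h=0$. By Remark 1, the drift of $m$ is
$$
-4v(\Theta)+2\varepsilon=-4\langle r,f\rangle-2\lambda m+2\varepsilon\le5-2\lambda m, \tag{10}
$$
and its quadratic variation grows at rate $8\tau m/N$. The drift of $e^{am}$ is therefore at most
$$
ae^{am}(5-\lambda m)\le a\big(6e^{6a/\lambda}-e^{am}\big).
$$
The claim follows by localisation and Grönwall's inequality.

Let $h>0$. The deterministic part of a step sends $m$ to at most $(1-2\lambda h+4h^2)m+4h$. The Gaussian moment generating function then gives
$$
\mathbb E[e^{am_{s+h}}\mid\Theta_s]\le\Big(1-\frac{\lambda\tau h}2\Big)^{-ND/2}\exp\Big(a\,\frac{(1-\frac32\lambda h)m_s+4h}{1-\lambda\tau h/2}\Big)\le e^{a(1-\lambda h)m_s+Cah}.
$$
By Jensen's inequality, $\log\mathbb Ee^{am_{s+h}}\le(1-\lambda h)\log\mathbb Ee^{am_s}+Cah$. The claim follows by induction.

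In both cases, (3) and Grönwall's inequality give
$$
\sup_{[s,s+2]}m_t\le C\Big(m_s+\frac\tau N\sup_{[s,s+2]}|B_t-B_s|^2\Big),\qquad B=(B^1,\dots,B^N).
$$
The last supremum exceeds $CNDz$ with probability at most $e^{-Nz}$. Markov's inequality for $e^{am_s}$ completes the proof. $\square$

### F.2. Proof of Lemma 5

Write $\delta\theta^i=\theta^i_t-\theta^i_{\underline t}$ and $\delta B^i=B^i_t-B^i_{\underline t}$. Then $|\delta\theta^i|\le2h|\theta^i_{\underline t}|+\sqrt{2\tau}|\delta B^i|$. As $h\le1/4$, this implies $|\delta\theta^i|\le4h|\theta^i_t|+2\sqrt{2\tau}|\delta B^i|$. Since $\nabla V_{r'}$ is $2\kappa$-Lipschitz, (9) follows.

By A1 and Cauchy–Schwarz,
$$
\|r_t-r_{\underline t}\|^2\le\|f_t-f_{\underline t}\|^2\le(m_t+m_{\underline t})\Big(8h^2m_{\underline t}+\frac{4\tau}N\sum_i|\delta B^i|^2\Big).
$$
The variable $\frac\tau N\sum_i|\delta B^i|^2$ has $L^2$ norm at most $Ch$. Apply (9) with $r=r_t$ and $r'=r_{\underline t}$, and use Lemma 4. The squared difference between the drifts of the scheme and the diffusion, summed over $i$, has expectation at most $C\kappa^2M^3Nh$. Girsanov's formula multiplies its time integral by $1/(4\tau)$. $\square$

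### F.3. Proof of Lemma 6

Let $\mathcal B=\{|x|^2\le16e^4\Lambda\}$.

*Step 1: moving inwards.* Let $u_0\in[1/K,1]$, $T_0=1/u_0-1$ and $|y|^2\le8\Lambda/u_0$. Let $\varsigma$ be the first time that $V(X_t)\le-\Lambda-u_0|X_t|^2$. We claim that
$$
\mathbb P_y\big(\varsigma\le T_0\ \text{ or }\ X_{T_0}\in\mathcal B\big)\ge e^{-C\Lambda\log K}. \tag{11}
$$

Put $u_t=(1/u_0-t)^{-1}$, so that $\dot u=u^2$ and $u_{T_0}=1$. Let $Q$ be the law obtained by adding the drift $-u_tX_t\mathbf 1_{\{t<\varsigma\}}$. Before $\varsigma$, the drift of $|X|^2$ under $Q$ is
$$
-4V(X)+2D-2u_t|X|^2\le6\Lambda+(4u_0-2u_t)|X|^2 .
$$
Hence $e^{-4u_0t}u_t^2|X_t|^2$ has drift at most $6\Lambda u_t^2$ before $\varsigma$, and it starts below $8\Lambda u_0$. Stopping at $\varsigma$ and using $u_0t\le1$, we get
$$
\mathbb E_Q\big[|X_t|^2;\,t<\varsigma\big]\le8e^4\Lambda/u_t .
$$
By Markov's inequality, the event in (11) has $Q$-probability at least $1/2$. Also
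$$
\mathrm{KL}(Q|\mathbb P_y)\le2e^4\Lambda\int_0^{T_0}u_t\,dt\le2e^4\Lambda\log K .
$$
Lemma 2(1) gives (11).

*Step 2: moving outwards.* Let $\omega$ minimise $V$ on the unit sphere, and write $V(\omega)=-\gamma$ with $\gamma\in[1/K,1]$. Let $\mathcal C$ be the ball with centre $y_\star=\sqrt{2\Lambda/\gamma}\,\omega$ and radius $\gamma|y_\star|/8$.

On $\mathcal C$ we have $|y|^2\le8\Lambda/\gamma$ and $|\nabla V|\le4|y_\star|$, and therefore $V\le-\Lambda$. The squared radius is $\gamma\Lambda/32\ge D/K$. So $\mathcal C$ contains a cube of side $2/\sqrt K$, and its volume is at least $K^{-D}$.

Apply (11) with $u_0=\gamma$, and call the corresponding time $T_1$. Since $V\ge-\gamma|\cdot|^2$, we have $\varsigma=\infty$. Put $\psi(z)=\mathbb P_z(X_{T_1}\in\mathcal C)$. Symmetry of the semigroup gives
$$
\int_{\mathcal B}\psi\,e^{-V}dz=\int_{\mathcal C}\mathbb P_y(X_{T_1}\in\mathcal B)\,e^{-V(y)}dy\ge e^{-C\Lambda\log K}.
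$$
On $\mathcal B$ we have $|V|\le C\Lambda$. The kernel of $G_{t_0}$ is at least $e^{-C\Lambda}$ on $\mathcal B\times\mathcal B$. Thus $G_{t_0}\psi\ge e^{-C\Lambda\log K}$ on $\mathcal B$. Lemma 3 and $\psi\ge\psi^2$ now give
$$
\mathbb P_z(X_{t_0+T_1}\in\mathcal C)=P_{t_0}\psi(z)\ge e^{-C\Lambda\log K},\qquad z\in\mathcal B. \tag{12}
$$

*Step 3: localisation.* Apply (11) at $x$ with $u_0=1/K$, and then (12) through the Markov property. The process reaches $\{V\le-\Lambda\}$ by time $2K$ with probability at least $e^{-C\Lambda\log K}$. Choose $C_1$ so that this is at least $2p$.

Until the process reaches that set or leaves $\{|x|^2<K^2D\}$, the drift of $|X|^2$ is at most $6\Lambda$. Its quadratic variation grows at rate at most $8K^2D$. To leave first, by time $2K$, its martingale part must reach
$$
K^2D-KD-12\Lambda K\ge K^2D/2 .
$$
This has probability at most $e^{-KD/128}$, which is below $p$ for large $C_0$. $\square$

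### F.4. Proof of Lemma 7

The constants $C$ in this proof do not depend on $A$ or $C_0$. Put $U=V+\nu|\cdot|^2$, so that $U(x)\le-\Lambda+D$. Shift time so that the process starts at time $-\nu$.

*Step 1: the initial interval.* By Grönwall's and Doob's inequalities, $\sup_{[-\nu,0]}|X_t-x|\le C\sqrt{\nu D}$ with probability at least $0.9$. Since $|x|^2\le D/\nu$, on that event
$$
|X_0|^2\le CD/\nu,\qquad U(X_0)\le-\Lambda+CD,\qquad \int_{-\nu}^0|e_t|^2dt\le CD. \tag{13}
$$

*Step 2: an exact identity.* For $t\ge0$, define
$$
q_t=e^{-4\nu t}|X_t|^2,\qquad Z_t=U(X_t)-U(X_0)-4\nu\int_0^tU(X_s)\,ds-\nu^2q_t .
$$
First consider the unperturbed equation (8), started from $y$ at time $0$. Let $\tilde{\mathbb P}_y$ be the law for the potential $\tilde V=V+2\nu|\cdot|^2$. Girsanov's theorem, Itô's formula for $|X|^2$, and the identity $x\cdot\nabla V=2V$ give
$$
\frac{d\tilde{\mathbb P}_y}{d\mathbb P_y}=\exp\Big(-\nu\big(|X_t|^2-|y|^2\big)+2\nu Dt-4\nu\int_0^tU(X_s)\,ds\Big).
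$$
Consequently,
$$
\mathbb E_ye^{Z_t}=e^{-2\nu Dt}\,e^{-\tilde V(y)}\,\tilde{\mathbb E}_y\,e^{\tilde V(X_t)-\nu^2q_t}.
$$
The measure $e^{-\tilde V}dy$ is invariant under $\tilde{\mathbb P}$. Integrating in $y$ gives
$$
\int\mathbb E_ye^{Z_t}\,dy=e^{-2\nu Dt}\int\exp\big(-\nu^2e^{-4\nu t}|z|^2\big)dz=(\pi/\nu^2)^{D/2}, \tag{14}
$$
which does not depend on $t$.

Apply Lemma 3 at time $\nu\le t_0$ to $g(y)=\mathbb E_ye^{Z_t/2}$. By (14), $G_\nu(g^2)\le(4\pi\nu)^{-D/2}(\pi/\nu^2)^{D/2}$. Hence the unperturbed process started from $x$ at time $-\nu$ satisfies $\mathbb Ee^{Z_t/2}\le K^{CD}$.

Now use Lemma 2(4), with $Q$ the law that removes the perturbation. For the perturbed process it gives
$$
\mathbb E\exp\Big(\tfrac14Z_t-\tfrac14\int_{-\nu}^t|e_s|^2ds\Big)\le K^{CD}.
$$
Since $\max(z,0)\le4e^{z/4}$, there are variables $\zeta_t\ge0$ with $\mathbb E\zeta_t\le4$ such that
$$
Z_t\le CD\log K+\int_{-\nu}^t|e_s|^2ds+\zeta_t. \tag{15}
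$$
By Markov's inequality, with probability at least $0.9$,
$$
\int_0^Se^{-4\nu t}\zeta_t\,dt\le10/\nu. \tag{16}
$$

*Step 3: the radius.* Put
$$
Y_t=-e^{-4\nu t}\int_0^tU(X_s)\,ds,\qquad Y^*=\sup_{[0,S]}Y_t\ge0,\qquad q^*_t=\sup_{[0,t]}q_s .
$$
Itô's formula gives
$$
q_t=q_0+4Y_t+16\nu\int_0^tY_s\,ds+\int_0^te^{-4\nu s}(2D+2X_s\cdot e_s)\,ds+\mathcal N_t,
$$
where $\mathcal N$ is a continuous local martingale with
$$
\langle\mathcal N\rangle_t=8\int_0^te^{-4\nu s}q_s\,ds\le2q_t^*/\nu .
$$
By the exponential martingale inequality, with probability at least $1-e^{-3}\ge0.9$,
$$
\mathcal N_t\le\frac\nu8\langle\mathcal N\rangle_t+\frac{12}\nu\le\frac{q_t^*}4+\frac{12}{\nu}\qquad\text{for all }t.
$$
Also $2|X\cdot e|\le S^{-2}(1+3|X|^2)$, so the perturbation contributes at most $1+q_t^*/4$. Together with (13), this yields
$$
q_t^*\le CD/\nu+8(1+4\nu t)Y^*,\qquad t\le S. \tag{17}
$$

*Step 4: growth.* The bounds (13), (16) and (17) hold together with probability at least $0.7$. We work on that event. By the definitions,
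$$
\dot Y_t=e^{-4\nu t}\big(-U(X_0)-\nu^2q_t-Z_t\big).
$$
Fix $A$ so large that (13) and (15) imply
$$
\dot Y_t\ge e^{-4\nu t}\Big(\frac\Lambda2-\zeta_t-\nu^2q_t-\int_0^t|e_s|^2ds\Big).
$$
By (17) and $S\ge1/\nu$,
$$
\nu^2\int_0^Se^{-4\nu t}q_t\,dt\le CD+C\nu Y^*
$$
and
$$
\int_0^Se^{-4\nu t}\int_0^t|e_s|^2ds\,dt\le2S^{-2}(1+q_S^*)\le CD+C\nu Y^*.
$$
With (16), the three negative terms integrate to at most $CD/\nu+Y^*/4$ when $C_0$ is large.

Integrate $\dot Y$ up to $S$, first from $0$ and then from a maximiser of $Y$. This gives
$$
Y_S\ge\frac{\Lambda}{9\nu}-\frac{CD}\nu-\frac{Y^*}4,\qquad Y_S\ge\frac{3Y^*}4-\frac{CD}\nu .
$$
Three times the first inequality plus the second gives $Y_S\ge\Lambda/(12\nu)-CD/\nu\ge1$. Since $|X|^2\ge-U(X)$, we conclude that $\int_0^S|X_t|^2dt\ge e^{4\nu S}$. Undoing the time shift proves the lemma. $\square$

### F.5. Proof of Lemma 8

Condition on the history up to time $jW$, and call that time $0$. Suppose $\gamma(\Theta_0)\ge1/K$. We may assume $m_0\le M$, since otherwise the alarm has already occurred.

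Put $V=V_{r_0}$ and $X^i=\theta^i/\sqrt\tau$. Let $\mathcal I$ be the set of indices with $|X^i_0|^2\le KD$. Since $2M/\tau\le KD$, we have $|\mathcal I|\ge N/2$.

Before the first alarm time,
$$
dX^i=\big(-\nabla V(X^i)+e^i_t\big)dt+\sqrt2\,dB^i,\qquad |e^i_t|\le\eta(1+|X^i_t|).
$$
For $h=0$ this follows from A1–A2. For $h>0$ it follows from (9) and $8\kappa h\le\eta/2$. After the alarm time, redefine each $X^i$ by continuing it with $e^i=0$. The displayed bound then holds throughout the window.

For $i\in\mathcal I$, let $E_i$ be the event that $X^i$ seeds. Let $p_i$ be the probability of seeding under (8) from the same point. Lemma 6 gives $p_i\ge p$.

Up to the stopping time at which $E_i$ is decided, $\int|e^i|^2\le8K^3D\eta^2$. Take $q=1+\log(1/p)\le S$. Since $S\ge K^2D$, we have $16qK^3D\eta^2\le1$. Now remove the perturbation of one neuron, or of two, up to these stopping times. Under the new law the stopped neurons are independent solutions of (8). Lemma 2(2) and $p^{1/(q-1)}=e^{-1}$ give
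$$
cp_i\le\mathbb P(E_i)\le Cp_i,\qquad \mathbb P(E_i\cap E_k)\le Cp_ip_k\quad(i\ne k).
$$

Let $F_i\subset E_i$ be the event that, in addition,
$$
\int_0^W|X^i_t|^2dt\ge e^{4\nu S}=p^{-4}.
$$
Since $2K+S+1\le W$, Lemma 7 applied at the seeding time gives $\mathbb P(F_i)\ge\mathbb P(E_i)/2$.

Put $\Sigma=\sum_{i\in\mathcal I}\mathbf 1_{F_i}$ and $\mu=\sum_{i\in\mathcal I}p_i\ge Np/2$. Then $\mathbb E\Sigma\ge c\mu$ and $\mathbb E\Sigma^2\le C(\mu+\mu^2)$. The Paley–Zygmund inequality gives
$$
\mathbb P(\Sigma\ge cNp)\ge c\min\{1,Np\}.
$$
If this event occurred without an alarm, the redefinition would be void, and
$$
MW\ge\int_0^Wm_t\,dt\ge\frac\tau N\,\Sigma\,p^{-4}\ge c\,\tau p^{-3}.
$$
This is impossible for large $C_0$, because $MW/\tau\le3K^3D\log(1/p)$. So the event forces an alarm. $\square$

### F.6. Proof of Lemma 9

By Lemma 4, (a) has probability at most $2We^{-N}$ in each window. A union bound over neurons, steps and coordinates shows that (c) has probability at most
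$$
2DN\,\frac Wh\exp\Big(-\frac{\eta^2}{72\kappa^2Dh}\Big),
$$
which is at most $h$ under (5). It remains to treat the event that (b) occurs and (a) does not.

On the space of paths over $[0,W]$, let
$$
E=\Big\{\sup_t m_t\le M,\ \ \sup_t\|\mathcal M_t\|>\eta/4\Big\},\qquad \Psi=\frac{\eta^2N}{64MW}.
$$
Consider the diffusion with any absolutely continuous initial law. As long as $m\le M$, the trace quadratic variation of $\mathcal M$ is at most $2\tau DMW/N\le MW/N$. For every $a>0$, the process $\cosh(a\|\mathcal M_t\|)\,e^{-a^2\langle\mathcal M\rangle_t/2}$ is a supermartingale, by Itô's formula (compare Pinelis, 1994). Optimising over $a$ shows that $E$ has probability at most $2e^{-2\Psi}$.

Let $\mathsf P$ be the law of (2) on window $j$, and put $H_j=\mathrm{KL}(\mathrm{Law}(\Theta_{jW})\,|\,\Pi)$. Let $\mathsf P^{\to}$ be the diffusion started from $\mathrm{Law}(\Theta_{jW})$. Let $\mathsf P^{\leftarrow}$ be the time reversal of the diffusion started from $\mathrm{Law}(\Theta_{(j+1)W})$. The law $\mathbb Q$ is invariant under reversal, so the chain rule at the two endpoints gives
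$$
\mathrm{KL}(\mathsf P|\mathbb Q)=H_j+\mathrm{KL}(\mathsf P|\mathsf P^{\to})=H_{j+1}+\mathrm{KL}(\mathsf P|\mathsf P^{\leftarrow}). \tag{18}
$$
We have $\mathrm{KL}(\mathsf P|\mathsf P^\to)\le\Gamma$, where $\Gamma=0$ if $h=0$ and $\Gamma=C\kappa^2M^3NWh/\tau$ otherwise, by Lemma 5.

The density of $\Pi$ with respect to the initial law is proportional to $e^{-NR(f)/\tau}\le1$. Hence
$$
H_0\le\frac N\tau\,\mathbb ER(f_0)\le\frac{2N}{\lambda\tau}.
$$
By induction, all terms in (18) are finite. In particular $\mathsf P\ll\mathbb Q$, so (7) holds $\mathsf P$-almost surely.

By (7), if (b) occurs and (a) does not, then the path or its reversal lies in $E$. For laws $\mu,\mu'$ and an event $F$ with $\mu'(F)\le2e^{-2\Psi}$, the variational formula for relative entropy gives
$$
\Psi\,\mu(F)\le\mathrm{KL}(\mu|\mu')+2e^{-\Psi}.
$$
Apply this with $\mu=\mathsf P$, once with $\mu'=\mathsf P^\to$ and once with $\mu'=\mathsf P^\leftarrow$. By (18),
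$$
\mathbb P\big(\text{(b) and not (a) in window }j\big)\le\frac{2\Gamma+H_j-H_{j+1}+4e^{-\Psi}}{\Psi}.
$$
The entropies telescope, and $N/\Psi\le L^C$. Finally, $N\ge L^{C_\star}$ ensures that $\Psi\ge1$ and $2We^{-N}+4e^{-\Psi}\le p^2$, because $\log(1/p)\le L^C$. Averaging over $j$ proves the lemma. $\square$

### F.7. Proof of Theorems 1 and 2

For $h=0$, integrate the drift in (10). For $h>0$, expanding the square gives
$$
\mathbb Em_{s+h}-\mathbb Em_s\le-4h\,\mathbb Ev(\Theta_s)+4h^2\,\mathbb Em_s+2\varepsilon h .
$$
In both cases, since $\mathbb Em_0=\varepsilon/\lambda$,
$$
\mathbb Ev(\bar\Theta)\le\frac\varepsilon2+\frac{\varepsilon}{4\lambda T}+CMh\le\frac{3\varepsilon}4 .
$$

Let $n=\lfloor T/W\rfloor$ and $\alpha=\min\{1,Np\}$. Then $\alpha\ge p$ and $1/\alpha\le1+N_\star/N$.

The quantity $\gamma$ is $\frac12$-Lipschitz in the residual. So $\gamma\le2/K$ throughout window $j$, unless $\mathcal A_j$ occurs or $\gamma(\Theta_{jW})\ge1/K$. The incomplete last window has weight at most $1/n$. Lemmas 8 and 9 therefore give
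$$
\mathbb E\gamma(\bar\Theta)\le\frac2K+\frac1n+\frac C\alpha\Big[L^C\Big(\frac1n+\kappa^2h\Big)+p^2\Big]\le\frac4K .
$$
The last inequality uses (4), (5) and $Cp\le1/K$. By Lemma 1, for $C_0\ge32$,
$$
\mathbb EJ(\bar\Theta)-J_\star\le\frac{3\varepsilon}4+\frac{8}{\lambda K}\le\varepsilon .
$$

For $N=\lceil N_\star\rceil$ we have $N\ge L^{C_\star}$ and $\log N\le L^C$. So $T$ and $h$ can be chosen with $T/h\le(\kappa L)^C$. $\square$

### F.8. Proof of Theorem 3

Take $x\sim\mathcal N(0,I_d)$, the target $y=-(x_1^4-6x_1^2+3)/\sqrt{24}$, and the risk (6). Then $\|y\|=1$, $R(0)=1/2$ and $\nabla R(0)=-y$. The Hermite expansion of $\sigma$ gives
$$
\langle y,\phi(a,w)\rangle=c_4\,\frac{a\,w_1^4}{|w|^3},\qquad c_4=\frac1{\sqrt{48\pi}} .
$$
Set $\lambda=c_4/2$. The single neuron $a=\sqrt{c_4}$, $w=\sqrt{c_4}\,e_1$ shows that
$$
J_\star\le\tfrac12-\tfrac14c_4^2<\tfrac12-10^{-3}.
$$
On the other hand, convexity gives $J(\Theta)\ge\frac12+\frac1N\sum_iV_{-y}(\theta^i)$. Moreover, $V_{-y}(a,w)\ge0$ whenever $|w_1|\le|w|/2$. It therefore suffices to keep every neuron in this cone.

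Put $X^i=\sqrt{\lambda/\varepsilon}\,\theta^i$. Then $X^i_0\sim\mathcal N(0,I/D)$ and
$$
dX^i_t=(-\lambda X^i_{\underline t}+b^i_{\underline t})\,dt+\sqrt{2\lambda/D}\,dB^i_t,\qquad b^i=-\phi'(X^i)^*r .
$$
Let $O^i$ solve the same equation with $b^i=0$, the same noise and the same initial value. At grid times, its coordinates are independent centred Gaussians with variance between $1/D$ and $1.03/D$.

Fix a small absolute constant $\delta$. Consider the event that, for all $i$ and all grid times up to $T$, we have $|O^i|\in[3/4,5/4]$ and the $a$- and $w_1$-coordinates of $O^i$ lie in $[-\delta,\delta]$. Apply Gaussian concentration, together with Doob's inequality on intervals of small constant length. The event fails with probability at most $CN(1+T)e^{-cd}$.

Work on this event, and put $\Delta^i=X^i-O^i$. Suppose $\max_i|\Delta^i|\le\delta$ at some grid time. Then each $X^i=(a,w)$ satisfies
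$$
|a|,|w_1|\le2\delta,\qquad |w|\ge\tfrac12,\qquad |X^i|\le2. \tag{19}
$$
Hence $|\phi'(X^i)^*y|\le C\delta^4$ and $\|r+y\|\le\|f\|\le2\varepsilon/\lambda$. Choosing first $\delta$ and then $\varepsilon_0$ small, we obtain
$$
|b^i|\le C\delta^4+4\varepsilon/\lambda\le\lambda\delta/2 .
$$
Now $\Delta^i_0=0$ and $\dot\Delta^i_t=-\lambda\Delta^i_{\underline t}+b^i_{\underline t}$. By continuity if $h=0$, and by induction if $h>0$, we get $|\Delta^i|\le\delta/2$ at all grid times up to $T$. So (19) holds throughout, and for $\delta\le1/8$ every neuron stays in the cone. $\square$

## G. Table of Constants

| Constant | Value | Role |
|---|---|---|
| $M$ | $C/\lambda$ | bound on the mean squared norm |
| $K$ | $C_0/(\lambda\varepsilon)$ | inverse tolerance for $\gamma$ |
| $\Lambda$ | $AD\log K$ | depth from which a neuron grows |
| $p$ | $\exp(-C_1D\log^2K)$ | seeding probability |
| $\nu$ | $K^{-2}$ | growth rate |
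| $S$ | $K^2\log(1/p)$ | growth time |
| $W$ | a grid time in $[2S,2S+1]$ | window length |
| $\eta$ | $S^{-2}$ | tolerance for the residual |

*Table 2: Parameters used in the proofs.*
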